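# Near-Optimal Auctions through Gradient Ascent: Wide Menu Networks without Spurious Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks trained by gradient methods recover many of the known revenue-optimal multi-item auctions, although the training objective is not concave. We ask whether such success can be guaranteed. For RochetNet, the menu network of Dütting et al., width alone does not remove bad local optima: selling the grand bundle is a local maximum for every prior, width and softmax temperature. We show that a change of parameterization does remove them. We fix the lotteries on a grid and obtain their prices by passing bounded weights through a fixed linear smoothing layer.

For values in $[0,1]$ and a fine enough grid, every stationary point is then an exactly dominant-strategy incentive compatible auction with revenue within $\varepsilon$ of optimal. This holds for one additive bidder with any prior, once training samples are randomly rescaled. With a feasibility penalty, it holds for any number of additive, unit-demand or combinatorial bidders whose joint prior has a density. From any initialization, a sign-gradient method reaches revenue within $\varepsilon$ of optimal in a number of steps polynomial in the dimension of the value profile, in $1/\varepsilon$ and, for several bidders, in a smoothness parameter of the prior. The width, and hence the cost of one step, is in general exponential in that dimension.

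## 1 Introduction

How to sell several items so as to maximize expected revenue is a basic question of economic theory. Myerson (1981) answered it for one item and independent bidders. With more items, solutions have come one family of priors at a time. Even the case of one additive bidder with any number of independent $U[0,1]$ values was settled only recently (Basford and Condorelli, 2026).

Dütting et al. (2024) proposed to search for optimal auctions by training neural networks. Their single-bidder network, RochetNet, represents a menu of priced lotteries. It is therefore dominant-strategy incentive compatible (DSIC) for all parameter values. Menu networks were also developed by Shen et al. (2019) and extended to several bidders by Wang et al. (2024).

The training objectives of these networks are not concave. Dütting et al. observed that training nevertheless finds the optimum wherever it is known, and that very wide networks help. They suggested that a "no local optima" phenomenon may be at work. This matters most where the optimum is unknown, since a trained network is then used as evidence about what the optimum is. To our knowledge, no global convergence guarantee for multi-item menu networks has been available.

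### 1.1 Our Contribution

We first show that RochetNet has bad local optima at every width (Proposition 2.1).

We then give a menu network that has none. Its lotteries lie on a grid. Its prices are parameterized so that, on average, the neighbors of a lottery cost only slightly more than the lottery itself. For **every** parameter vector $\theta$, we prove an inequality of the form
$$
\text{optimal revenue}\;\le\;\text{revenue at }\theta\;+\;\varepsilon\;+\;\text{polynomial}\times\text{first-order optimality gap at }\theta .
$$
The benchmark is the best of all randomized DSIC and individually rational auctions. Thus every stationary point is nearly optimal, and the gradient at any point certifies an upper bound on the optimal revenue.

For one additive bidder, we keep RochetNet's own objective (Theorem 3.3 and Corollary 3.4). For several bidders with a joint density, we add a feasibility penalty, and the resulting auction is exactly DSIC and exactly feasible (Theorem 3.6). Bidders may be correlated. In both cases a sign-gradient method needs only polynomially many steps, from any initialization (Theorem 4.1).

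### 1.2 Discussion

The idea is visible with one item. A menu of the lotteries $0,1/N,\dots,1$ amounts to a list of marginal prices $p_1\le\dots\le p_N$. Its revenue is the average of the revenue curve $p\Pr[v\ge p]$ over these prices. If the curve has two peaks, freely trained prices can all gather on the lower one.

Our parameterization bounds the distance between consecutive marginal prices, so that they form a chain from $0$ to $1$. Slide the part of the chain between the peaks by one link. This moves one price from the lower peak to the higher one, and the contributions from the valley cancel. The gradient therefore detects the higher peak.

With several items there is no such chain. We use instead that revenue is linear in the bidder's utility function, and that our constraint on prices survives the averaging of utility functions.

The results have limits. We do not prove convergence for the original RochetNet or for RegretNet, the approximately truthful network of Dütting et al. Our polynomials have high degree, and we report no experiments. The width is exponential in general, so we claim no worst-case speedup over linear programming (Conitzer and Sandholm, 2002). Exponentially large menus are unavoidable even for one bidder, if at most a $1/m$ fraction of the revenue from $m$ items may be lost (Babaioff et al., 2017).

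### 1.3 Further Related Work

The closest earlier work is that of Hertrich et al. (2023). They show that sufficiently large menus are joined by paths along which revenue falls only slightly below that of the worse endpoint. Their paths also average menus. Such connectivity neither excludes bad stationary points nor bounds training time. Jiang et al. (2026) certify upper bounds on revenue by training a separate dual network. The use of bidder-specific menus with an over-allocation penalty is due to Wang et al. (2024).

Deriving global convergence from a hidden convex problem is a familiar strategy in reinforcement learning (Kakade and Langford, 2002; Agarwal et al., 2021). Fatkhullin et al. (2024) treat it for parameterizations that map invertibly onto a convex set. The utility functions of menus of a given size do not form a convex set, so their result does not apply here.

Our key lemma draws on two classical facts. An upper bound on curvature passes to the convex envelope (see Kirchheim and Kristensen, 2001), and it makes the convex conjugate strongly convex. Carlier and Radice (2019) force strict convexity in continuous screening problems by a log-determinant penalty. Osher et al. (2022) use an inverse Laplacian to precondition gradients, which leaves stationary points unchanged. Here it defines the set of admissible prices.

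### 1.4 Organization

Section 2 sets up the problem and exhibits the local optima. Section 3 describes the networks and states the landscape bounds. Section 4 treats training, and Section 5 concludes. All proofs are in Appendix A.

## 2 Auction Design as a Non-Concave Problem

### 2.1 Preliminaries

There are $n$ bidders. Bidder $i$ has a type $v_i\in[0,1]^m$ and values an allocation $x_i\in[0,1]^m$ at $v_i\cdot x_i$. Put $d=nm$. The profile $v\in[0,1]^d$ is drawn from a prior $F$. The feasible allocations are
$$
\mathcal X=\{x\in[0,1]^d:\ y\cdot x\le1\text{ for all }y\in Y\},
$$
where $Y\subset[0,1]^d$ is finite and nonempty.

For additive bidders, $Y$ has one constraint per item. For unit-demand bidders, it also has one per bidder. For combinatorial bidders, the $m$ coordinates are the nonempty bundles, and $\mathcal X$ is the convex hull of the feasible assignments. This polytope is downward closed and contains the unit vectors, so it has the stated form with $|Y|\le2^{d^2}$.

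An *auction* consists of a measurable allocation rule $g:[0,1]^d\to\mathcal X$ and measurable payments $p_i\ge0$. It is DSIC if bidding $v_i$ maximizes $v_i\cdot g_i-p_i$ whatever the others bid. It is *individually rational* (IR) if this maximum is nonnegative. Utilities are expectations over the auction's lotteries, and types and bids range over the whole cube. We write $\mathrm{OPT}(F)$ for the supremum of expected revenue over DSIC and IR auctions.

A *utility function* is a function on $[0,1]^m$ that is convex, nondecreasing and 1-Lipschitz in $\ell_1$. We use the characterization of Rochet (1987). In a DSIC and IR auction, with the other bids fixed, bidder $i$'s truthful utility is a utility function that vanishes at $0$ and has $g_i$ as a subgradient. Conversely, such a function $u$, with subgradients $g\in[0,1]^m$ and payments $v\cdot g-u$, is DSIC and IR and has nonnegative payments.

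A *menu* is a list of lotteries in $[0,1]^m$ with prices, including the empty lottery at price $0$. We allow negative prices during training. They can be removed by raising all prices equally until the cheapest option is free. This preserves choices and IR, and does not lower revenue.

### 2.2 Local Optima of RochetNet

Consider one additive bidder. RochetNet has trainable options $(\alpha_j,P_j)$ for $j\ge1$, and the fixed null option $(\alpha_0,P_0)=(0,0)$. At temperature $\tau>0$ it maximizes
$$
\mathbf E_{v\sim F}\Big[\sum_{j\ge0}\pi_j(v)P_j\Big],\qquad \pi_j(v)\propto e^{(\alpha_j\cdot v-P_j)/\tau}. \tag{1}
$$
At test time, the bidder receives her best option.

**Proposition 2.1.**

(a) *For every prior, width and temperature, (1) has a local maximum at which all trainable options offer the grand bundle at one price.*

(b) *Consider one item and a prior with a density. Fix the lotteries at $0,1/N,\dots,1$ and let only the prices vary. If $p\Pr[v\ge p]$ has a local maximum at $p_0\in(0,1)$, then for every $N$ the prices $P(\alpha)=p_0\alpha$ are a local maximum of test revenue.*

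The local maxima in (a) can be very poor. With two items, there are priors on $[0,1]^2$ for which bundling earns an arbitrarily small fraction of the optimum (Hart and Nisan, 2019). Part (b) shows that spreading the lotteries over a grid is not enough by itself.

## 3 Neural Network Architectures

### 3.1 The Smoothed RochetNet Architecture

The network has two hyperparameters, an integer $N\ge1$ and a number $\lambda\in(0,1]$. Its lotteries form the grid $A=\{0,\delta,\dots,1\}^m$, where $\delta=1/N$. We set
$$
K=|A|,\qquad \Lambda=1+\ln K,\qquad c=\frac{\delta^2}{\lambda},\qquad \tau=\frac c\Lambda,\qquad t=\frac\delta m .
$$

Let $\zeta$ range over the $2m$ steps $\pm\delta e_k$. Given prices $P:A\to\mathbb R$, we price the points just outside the cube by
$$
P(\alpha+\delta e_k)=P(\alpha)+\delta\ \text{ if }\alpha_k=1,\qquad
P(\alpha-\delta e_k)=P(\alpha)\ \text{ if }\alpha_k=0. \tag{2}
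$$
The *curvature* of $P$ at $\alpha\in A$ is
$$
\Delta P(\alpha)=\operatorname{avg}_\zeta P(\alpha+\zeta)-P(\alpha).
$$

Let $S$ be the transition matrix of the walk on $A$ that picks a uniform step $\zeta$ and stays put if that step would leave $A$. Define
$$
q(\alpha)=\sum_k\frac{\alpha_k(\alpha_k+\delta)}{2+2\delta},\qquad c_0=\frac{\delta^2}{2+2\delta}.
$$
The trainable weights lie in the centered box
$$
\Theta=\Big\{\theta\in[-1,1]^A:\ \sum_\alpha\theta_\alpha=0\Big\}.
$$
The prices are
$$
P_\theta=q+(c-c_0)\sum_{j\ge0}S^j\theta+\text{constant}, \tag{3}
$$
with the constant chosen so that $P_\theta(0)=0$. The result is an ordinary RochetNet menu whose prices come from a fixed linear layer.

**Lemma 3.1.** *Let $B=8m\Lambda/\lambda$.*

(a) *The series in (3) converges, and $\|P_\theta-P_{\theta'}\|_\infty\le B\|\theta-\theta'\|_\infty$.*

(b) *$\Delta P_\theta\le c$ for all $\theta\in\Theta$.*

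(c) *Every $P$ with $0\le\Delta P\le c$ equals some $P_\theta$ up to an additive constant.*

The menu has hard and soft utility functions
$$
u(v)=\max_{\alpha\in A}\{\alpha\cdot v-P_\theta(\alpha)\},\qquad
u^\tau(v)=\tau\ln\sum_{\alpha\in A}e^{(\alpha\cdot v-P_\theta(\alpha))/\tau}.
$$
Let $r_\alpha(v)=u(v)-\alpha\cdot v+P_\theta(\alpha)\ge0$ be what type $v$ loses by choosing $\alpha$.

The next lemma is the core of the paper. It provides a feasible change of prices that moves the utility of every type towards that of an arbitrary target mechanism.

**Lemma 3.2.** *Let $\theta\in\Theta$, let $w$ be a utility function with $w(0)=0$, and put*
$$
h(v)=(1-\lambda)w(v)+\tfrac\lambda2\|v\|_2^2 .
$$
*There are $\theta'\in\Theta$ and a function $D=P_{\theta'}-P_\theta+\text{constant}$ such that $D(0)\le0$ and*
$$
-r_\alpha(v)\ \le\ D(\alpha)+t\big(h(v)-u(v)\big)\ \le\ r_\alpha(v)+2c \tag{4}
$$
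*for all $\alpha\in A$ and $v\in[0,1]^m$.*

For a training objective $\Phi$, define the first-order optimality gap
$$
\operatorname{gap}(\theta)=\max_{\theta'\in\Theta}\nabla\Phi(\theta)\cdot(\theta'-\theta).
$$
We call $\theta$ *stationary* if $\operatorname{gap}(\theta)=0$. Every local maximum is stationary.

### 3.2 Landscape Bounds for One Additive Bidder

Call a prior *$H$-regular* if there is a signed measure $\mu$ of total variation at most $H$ such that
$$
\mathbf E[v\cdot g(v)-w(v)]=\int w\,d\mu
$$
for every utility function $w$ and every measurable choice of subgradients $g$. This is essentially the transformed measure of Daskalakis et al. (2017). By the divergence theorem, it exists for every Lipschitz density on a convex body. The uniform prior on the cube has $H=2m+1$.

Let $\Phi$ be RochetNet's objective (1) for the menu $(\alpha,P_\theta(\alpha))_{\alpha\in A}$. Let $\operatorname{rev}(\theta)$ be the test revenue of this menu.

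**Theorem 3.3.** *For one additive bidder with an $H$-regular prior $F$, and for every $\theta\in\Theta$,*
$$
\mathrm{OPT}(F)-\operatorname{rev}(\theta)\ \le\ mN\operatorname{gap}(\theta)+m\Big(\lambda+\frac{3H+4\Lambda}{\lambda N}\Big).
$$

Regularity can always be obtained by a random version of the standard discounting argument (Balcan et al., 2008). Let $F^\gamma$ be the law of $v/R$, where $v\sim F$ and $R$ is independent and uniform on $[1,1+\gamma]$.

**Corollary 3.4.** *Let $F$ be any prior on $[0,1]^m$ for one additive bidder, and let $\varepsilon\in(0,1]$. Train on $F^\gamma$ with $\gamma=\varepsilon/(2m)$, and test on $F$. There are $N$ and $1/\lambda$, polynomial in $m$ and $1/\varepsilon$ and independent of $F$, such that*
$$
\operatorname{rev}(\theta)\ge\mathrm{OPT}(F)-\varepsilon-mN\operatorname{gap}(\theta)\qquad\text{for all }\theta\in\Theta .
$$

### 3.3 The Multi-Bidder Architecture

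We first state a bound for general objectives. Consider finitely many smoothed menus, and let $\Theta$ now denote the product of their parameter sets. For a family $w$ of continuous functions on $[0,1]^m$, one per menu, let $\|w\|$ be the largest of their sup norms.

**Theorem 3.5.** *Let $J$ be a concave, differentiable, $H$-Lipschitz functional on such families. Suppose that $J$ is unchanged when a constant is added to any member. Let $\Phi(\theta)=J(u^\tau)$. For every family $w$ of utility functions vanishing at $0$, and every $\theta\in\Theta$,*
$$
J(w)-\Phi(\theta)\ \le\ mN\operatorname{gap}(\theta)+Hm\Big(\lambda+\frac4{\lambda N}\Big).
$$

The bound does not depend on the number of menus.

**Menus.** Fix an integer $M$ and a noise level $s\in(0,\frac12]$. Divide the space of bidder $i$'s opponents' bids into cubical cells of side $1/M$. The network has one smoothed menu for each bidder $i$ and each cell $z$. For a family $w=(w_{i,z})$ and a profile $b$, write $w_i(b)=w_{i,z}(b_i)$, where $z$ is the cell containing $b_{-i}$.

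**Allocation and payment.** Let $\xi$ be uniform on $[0,1]^d$, and let $b(v)=(1-s)v+s\xi$ be the perturbed profile. Define
$$
\begin{aligned}
U_i^w(v)&=\tfrac1{1-s}\,\mathbf E\big[w_i(b(v))-w_i(b(0,v_{-i}))\big],\\
x_{ik}^w(v)&=\tfrac1s\Big(\mathbf E[w_i(b(v))\mid\xi_{ik}=1]-\mathbf E[w_i(b(v))\mid\xi_{ik}=0]\Big),\\
p_i^w(v)&=v_i\cdot x_i^w(v)-U_i^w(v).
\end{aligned}\tag{5}
$$
For the hard utilities $u$, the vector $x_i^u(v)$ is the average lottery that bidder $i$ picks at the perturbed profile.

**Feasibility.** Let $G=\{0,1/M,\dots,1\}^d$ and $\iota=d^2/(Ms)$. The auction we deploy is $(x^u/\omega,\,p^u/\omega)$, where
$$
\omega=\iota+\max\Big\{1,\ \max_{v\in G,\,y\in Y}y\cdot x^u(v)\Big\}.
$$
The number $\omega$ does not depend on the bids. We write $\operatorname{rev}(\theta)$ for the revenue of this auction.

**Objective.** For a parameter $\rho>0$, we train on $\Phi(\theta)=J(u^\tau)$, where
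$$
J(w)=\mathbf E_F\Big[\sum_ip_i^w(v)\Big]-d\,(O(w)-1),\qquad
O(w)=\rho\ln\Big(e^{1/\rho}+\sum_{v\in G,\,y\in Y}e^{y\cdot x^w(v)/\rho}\Big).
$$

Let $F_s$ be the law of $b(v)$ for $v\sim F$. We call $s$ *admissible* for accuracy $\varepsilon$ if
$$
s\le\frac{\varepsilon}{60d}\qquad\text{and}\qquad \operatorname{TV}(F,F_s)\le\frac{\varepsilon}{20d}.
$$
Every prior with a density has an admissible $s$, because affine changes of variables act continuously on $L^1$. For the uniform prior, $\operatorname{TV}(F,F_s)\le2sd$, so $s=\varepsilon/(60d^2)$ is admissible.

**Theorem 3.6.** *Let $F$ have a density, let $\varepsilon\in(0,1]$, and let $s$ be admissible. There are $N$, $M$, $1/\lambda$ and $1/\rho$, polynomial in $d$, $1/s$ and $\log|Y|$, with the following property. For every $\theta\in\Theta$, the deployed auction is DSIC, IR and feasible at all bid profiles, and*
$$
\operatorname{rev}(\theta)\ge\mathrm{OPT}(F)-\varepsilon-mN\operatorname{gap}(\theta).
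$$

## 4 Training the Networks

We apply the method of Frank and Wolfe (1956). On a box, it is sign-gradient ascent with weight decay, a momentum-free relative of AdamW (Xie and Li, 2024).

**Algorithm 1.** Start at any $\theta\in\Theta$, and repeat the following $T$ times.

1. Compute the gradient $\nabla\Phi(\theta)$.
2. Within each menu, set $\sigma_\alpha=1$ where the gradient is above its median, and $\sigma_\alpha=-1$ where it is below. Give the remaining coordinates the common value that makes $\sum_\alpha\sigma_\alpha=0$.
3. Update $\theta\leftarrow(1-\eta)\theta+\eta\sigma$.

In the next theorem, "polynomial" has the meaning given in Corollary 3.4 or Theorem 3.6, respectively.

**Theorem 4.1.** *In the setting of Corollary 3.4 or Theorem 3.6, there are polynomial $1/\eta$ and $T$ such that, from every initialization, the last iterate of Algorithm 1 satisfies*
$$
\operatorname{rev}(\theta)\ge\mathrm{OPT}(F)-\varepsilon .
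$$
*This remains true if each gradient has an $\ell_1$ error below a suitable inverse polynomial. Projected gradient ascent with exact gradients and a suitable constant step size achieves the same guarantee in $WT$ steps, where $W$ is the number of weights.*

Dütting et al. found item symmetry helpful in training. For our network, it makes the cost of a step polynomial when the error is measured per item. Symmetry plays a similar role in the linear programs of Daskalakis and Weinberg (2012).

**Corollary 4.2.** *Suppose that one additive bidder's type is drawn uniformly from a given finite list in $[0,1]^m$, after which its coordinates are permuted uniformly at random. For each fixed $\varepsilon\in(0,1]$, Algorithm 1, started at $\theta=0$ with the objective of Appendix A.9, reaches revenue at least $\mathrm{OPT}(F)-\varepsilon m$. The number of arithmetic operations and exponentiations is polynomial in $m$ and the length of the list.*

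## 5 Conclusion

Width alone does not remove the bad local optima of RochetNet. A fine grid of lotteries, combined with a bound on the curvature of prices, does. Gradient training then finds nearly optimal, exactly truthful auctions, and its gradient certifies their quality. It remains open to prove such guarantees when the lotteries are also trained, or when a small deep network replaces the table of weights.

## A Omitted Proofs

### A.1 Proof of Proposition 2.1

(a) Let every trainable lottery be the grand bundle. Put $Z=\sum_{j\ge1}e^{-P_j/\tau}$ and $a_j=e^{-P_j/\tau}/Z$. Then (1) equals
$$
\mathbf E\bigg[\frac{Ze^{\|v\|_1/\tau}}{1+Ze^{\|v\|_1/\tau}}\bigg]\cdot\tau\Big(-\sum_ja_j\ln a_j-\ln Z\Big).
$$
For fixed $Z$, this is largest when all prices are equal. As a function of a common price, it is continuous, is positive exactly at positive prices, and tends to $0$ at infinity. So some common price $P^*>0$ is best among all price vectors.

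At any parameter vector, the derivative of (1) in $\alpha_{jk}$ is
$$
\tau^{-1}\,\mathbf E\Big[v_k\pi_j\Big(P_j-\sum_l\pi_lP_l\Big)\Big].
$$
At our point, the inner parenthesis equals $P^*\pi_0(v)$, which is bounded away from zero on the cube. These derivatives are therefore nonnegative on a neighborhood. From any nearby point, raising all lotteries to the grand bundle does not lower (1), and neither does then setting all prices to $P^*$.

(b) Let $p_1,\dots,p_N$ be the slopes of the lower convex envelope of $P$ on the $N$ grid intervals. The revenue is $N^{-1}\sum_jp_j\Pr[v\ge p_j]$. If $P$ is close to $p_0\alpha$, every $p_j$ is close to $p_0$, so no term exceeds $p_0\Pr[v\ge p_0]$. ∎

### A.2 Proof of Lemma 3.1

(a) The matrix $S$ is symmetric. Its eigenvalues are $m^{-1}\sum_k\cos\frac{\pi j_k}{N+1}$ for $j\in\{0,\dots,N\}^m$, and $j=0$ corresponds to the constant vector. All other eigenvalues have absolute value at most $1-\beta$, where $\beta=2/(m(N+1)^2)$. For a zero-sum vector $\theta$, this gives
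$$
\|S^j\theta\|_\infty\le\min\{1,\sqrt K e^{-\beta j}\}\,\|\theta\|_\infty .
$$
These factors sum to at most $1+(1+\frac12\ln K)/\beta\le m(N+1)^2\Lambda$. The normalization at $0$ costs a factor of 2, and $c(N+1)^2\le4/\lambda$. This gives the constant $B$.

(b) The polynomial $q$ satisfies (2), and its second differences give $\Delta q\equiv c_0$. For every $P$,
$$
\Delta P-c_0=(S-I)(P-q). \tag{6}
$$
Hence $\Delta P_\theta=c_0-(c-c_0)\theta\le c$.

(c) Put $\theta=(c_0-\Delta P)/(c-c_0)$. It has zero sum by (6), and its entries lie in $[-1,1]$ because $c\ge2c_0$. Also $(S-I)(P-P_\theta)=0$, so $P-P_\theta$ is constant. ∎

### A.3 Proof of Lemma 3.2

Write $P=P_\theta$. Call a function $f$ on the cube *curved* if, for every choice of $2m$ types $(v_\zeta)$ with average $\bar v$,
$$
\operatorname{avg}_\zeta f(v_\zeta)-f(\bar v)\ \ge\ \operatorname{avg}_\zeta\,\zeta\cdot v_\zeta-c .
$$
Convex combinations of curved functions are curved.

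**Step 1: $u$ is curved.** For all $\alpha\in A$, all $\zeta$ and all $v\in[0,1]^m$,
$$
u(v)\ge(\alpha+\zeta)\cdot v-P(\alpha+\zeta).
$$
If $\alpha+\zeta\in A$, this follows from the definition of $u$. Otherwise, by (2), the right side is at most $\alpha\cdot v-P(\alpha)$. Apply this inequality at $v_\zeta$, average over $\zeta$, and use $\Delta P\le c$. We obtain
$$
\operatorname{avg}_\zeta r_\alpha(v_\zeta)\ \ge\ \operatorname{avg}_\zeta\,\zeta\cdot v_\zeta-c . \tag{7}
$$
If $\alpha$ is a best option for $\bar v$, the left side equals $\operatorname{avg}_\zeta u(v_\zeta)-u(\bar v)$.

**Step 2: each option suits only nearby types.** Fix $\alpha$ and two types $v,v'$. For each $k$, assign the type with the larger $k$th coordinate to the step $+\delta e_k$, and the other type to $-\delta e_k$. Then (7) becomes
$$
t\|v-v'\|_1\le r_\alpha(v)+r_\alpha(v')+2c . \tag{8}
$$

**Step 3: $h$ is curved.** The steps average to zero and $w$ is convex. Therefore
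$$
\operatorname{avg}_\zeta\zeta\cdot v_\zeta=\operatorname{avg}_\zeta\zeta\cdot(v_\zeta-\bar v)
\le\frac{\delta^2}{2\lambda}+\frac\lambda2\operatorname{avg}_\zeta\|v_\zeta-\bar v\|_2^2
\le c+\operatorname{avg}_\zeta h(v_\zeta)-h(\bar v).
$$

**Step 4: new admissible prices.** The function $f=(1-t)u+th$ is a curved utility function. For $a\in\mathbb R^m$, define
$$
P'(a)=\max_{v\in[0,1]^m}\{a\cdot v-f(v)\}.
$$
If $a_k\ge1$, the maximum is attained with $v_k=1$. If $a_k\le0$, it is attained with $v_k=0$. So $P'$ satisfies (2). It is convex, so $\Delta P'\ge0$.

For $\alpha\in A$, let $v_\zeta$ attain the maximum at $\alpha+\zeta$. Since $f$ is curved,
$$
\operatorname{avg}_\zeta P'(\alpha+\zeta)
=\alpha\cdot\bar v+\operatorname{avg}_\zeta\big(\zeta\cdot v_\zeta-f(v_\zeta)\big)
\le\alpha\cdot\bar v-f(\bar v)+c\le P'(\alpha)+c .
$$
By Lemma 3.1(c), the restriction of $P'$ to $A$ is some $P_{\theta'}$ plus a constant.

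**Step 5: the effect of the price change.** Put $D=P'-P$. Then
$$
D(\alpha)=\max_{v'}\big\{-r_\alpha(v')-t(h-u)(v')\big\}.
$$
Taking $v'=v$ gives the lower bound in (4).

Along each coordinate, both $h$ and $u$ have slopes in $[0,1]$, so $h-u$ is 1-Lipschitz in $\ell_1$. By (8),
$$
D(\alpha)+t(h-u)(v)\le\max_{v'}\big\{t\|v-v'\|_1-r_\alpha(v')\big\}\le r_\alpha(v)+2c .
$$
Finally, $D(0)=-f(0)=-(1-t)u(0)\le0$. ∎

### A.4 Softmax Estimates and Proof of Theorem 3.5

Fix a menu and a type $v$. Let $\mathbf E_\pi$ denote expectation over the softmax choice $\alpha$. We have $u\le u^\tau\le u+\tau\ln K$, and so $r_\alpha\le\tau\ln(1/\pi_\alpha)$.

The function $\ln^2(ex)$ is concave on $[1,\infty)$, and $\mathbf E_\pi[1/\pi_\alpha]=K$. By Jensen's inequality, $\mathbf E_\pi r_\alpha^2\le\tau^2\Lambda^2$. In summary,
$$
0\le u^\tau-u\le c,\qquad \mathbf E_\pi r_\alpha\le c,\qquad \mathbf E_\pi r_\alpha^2\le c^2 . \tag{9}
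$$

The derivative of $u^\tau(v)$ along a price direction $D$ is $-\mathbf E_\pi D(\alpha)$. For the direction of Lemma 3.2, (4) and (9) give
$$
\big|-\mathbf E_\pi D(\alpha)-t(h-u)(v)\big|\le3c . \tag{10}
$$

To prove Theorem 3.5, apply Lemma 3.2 to each menu, with the corresponding member of $w$ as its target. By (9) and (10), the derivative of the family $u^\tau$ is within $4c$ of $t(h-u^\tau)$. Constants do not affect $J$, and $J$ is concave and $H$-Lipschitz. Hence
$$
\operatorname{gap}(\theta)\ \ge\ t\,J'(u^\tau)[h-u^\tau]-4Hc\ \ge\ t\big(J(h)-\Phi(\theta)\big)-4Hc .
$$
Since $\|h-w\|\le\lambda m$, we have $J(h)\ge J(w)-H\lambda m$. Divide by $t=1/(mN)$ and use $c/t=m/(\lambda N)$. ∎

### A.5 Proof of Theorem 3.3

Let $\operatorname{Ent}(v)$ be the entropy of $\pi(v)$. Since $\nabla u^\tau=\mathbf E_\pi\alpha$,
$$
\mathbf E_\pi P(\alpha)=v\cdot\nabla u^\tau-u^\tau+\tau\operatorname{Ent}(v).
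$$
Thus
$$
\Phi=\int u^\tau d\mu+\tau\,\mathbf E_F[\operatorname{Ent}]-P(0). \tag{11}
$$
The last term is zero at $P_\theta$. We include it so that (11) is unchanged when a constant is added to all prices.

Let $w$ be the utility function of any DSIC and IR auction, and take $D$ from Lemma 3.2. The derivative of (11) along $D$ is at most $\operatorname{gap}(\theta)$. We bound the derivatives of its three terms from below.

By (10), the first term has derivative at least $t\int(h-u)\,d\mu-3Hc$.

The derivative of $\tau\operatorname{Ent}(v)$ is $-\operatorname{Cov}_\pi(D,r)/\tau$. Let $e_\alpha=D(\alpha)+t(h-u)(v)$. By (4) and (9),
$$
\operatorname{Cov}_\pi(D,r)=\mathbf E_\pi[er]-\mathbf E_\pi e\,\mathbf E_\pi r
\le\mathbf E_\pi[(r+2c)r]+(\mathbf E_\pi r)^2\le4c^2 .
$$
So the second term has derivative at least $-4c\Lambda$.

The third term has derivative $-D(0)\ge0$.

By regularity, $\int u\,d\mu=\operatorname{rev}(\theta)$, and $\int w\,d\mu\le m$ is the revenue of the target auction. Moreover,
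$$
\int h\,d\mu=(1-\lambda)\int w\,d\mu+\tfrac\lambda2\mathbf E\|v\|_2^2\ge\int w\,d\mu-\lambda m .
$$
Combine these bounds, divide by $t$, and take the supremum over $w$. ∎

### A.6 Proof of Corollary 3.4

Let $w$ be a utility function, and let $p(v)=v\cdot g(v)-w(v)$. For each $v$, the Lipschitz function $R\mapsto R\,w(v/R)$ has derivative $-p(v/R)$ for almost every $R>1$, whichever subgradients are chosen. Integrating,
$$
\mathbf E_{F^\gamma}[p]=\frac1\gamma\,\mathbf E_F\Big[w(v)-(1+\gamma)\,w\Big(\frac v{1+\gamma}\Big)\Big]. \tag{12}
$$
So $F^\gamma$ is $H$-regular with $H=1+2/\gamma$.

Payments from a menu are nondecreasing along rays. Indeed, suppose that $v$ chooses $(g,p)$ and that $av$ chooses $(g',p')$, where $a>1$. Then
$$
v\cdot(g'-g)\le p'-p\le a\,v\cdot(g'-g),
$$
which forces $p'\ge p$. It follows that every menu earns at least as much under $F$ as under $F^\gamma$.

Conversely, take the closure of the menu of any DSIC and IR auction, and divide its prices by $1+\gamma$. Type $v/R$ now chooses as type $(1+\gamma)v/R$ would at the old prices. Almost surely, it therefore pays at least $p(v)/(1+\gamma)$. Hence
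$$
\mathrm{OPT}(F^\gamma)\ge\mathrm{OPT}(F)-\gamma m .
$$

It thus suffices to achieve accuracy $\varepsilon'=\varepsilon/2$ on $F^\gamma$. Put $\lambda=\varepsilon'/(6m)$. Let $N$ be the least integer with $N\ge36m^2(4H+5\Lambda)/\varepsilon'^2$. This is polynomial, since $\Lambda=1+m\ln(N+1)$.

By (9) and (11), $|\Phi-\operatorname{rev}|\le(H+1)c$ under $F^\gamma$. Together with Theorem 3.3, this gives
$$
\operatorname{gap}(\theta)\ge t\big(\mathrm{OPT}-\varepsilon'/3-\Phi(\theta)\big),\qquad
\operatorname{rev}(\theta)\ge\Phi(\theta)-\varepsilon'/3, \tag{13}
$$
where $\mathrm{OPT}$ and $\operatorname{rev}$ refer to $F^\gamma$. The corollary follows. ∎

### A.7 Proof of Theorem 3.6

Set
$$
M=\Big\lceil\frac{80d^3}{s\varepsilon}\Big\rceil,\quad
\rho=\frac{\varepsilon}{20d\ln(1+|G||Y|)},\quad
H=\frac{6d^2}s,\quad
\lambda=\frac{\varepsilon}{15mH},\quad
N=\Big\lceil\frac{60mH}{\lambda\varepsilon}\Big\rceil .
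$$
Then $d\iota\le\varepsilon/80$.

**Step 1: incentives and feasibility.** Let $w$ be a family of utility functions. Integrating over $\xi_{ik}$ in (5) gives
$$
x_i^w(v)=\mathbf E[\nabla_{b_i}w_i(b(v))]=\nabla_{v_i}U_i^w(v)\in[0,1]^m .
$$
The menu that bidder $i$ faces does not depend on her own bid. So $U_i^w$ is convex in $v_i$ and vanishes at $v_i=0$. The rule $(x^w,p^w)$ is therefore DSIC and IR, with nonnegative payments. Division by a positive constant preserves these properties.

The laws of $b(v)$ and $b(v')$ are within total variation $\|v-v'\|_1/s$. Moving $v$ to its nearest point in $G$ thus changes each $x_{ik}^w$ by at most $d/(Ms)$, and each $y\cdot x^w$ by at most $\iota$. Hence $x^u(v)/\omega\in\mathcal X$ for all $v$.

**Step 2: deployed revenue.** For arbitrary families, (5) is linear in $w$ and unaffected by additive constants. It satisfies
$$
|x_{ik}^w|\le2\|w\|/s,\qquad |p_i^w|\le4m\|w\|/s .
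$$
So $J$ is concave and smooth, with Lipschitz constant at most $4d/s+2d^2/s\le H$. Theorem 3.5 applies.

The revenue of $(x^u,p^u)$ lies in $[0,d]$, so division by $\omega$ loses at most $d(\omega-1)$. Also $\omega\le O(u)+\iota$. By (9),
$$
\operatorname{rev}(\theta)\ge J(u)-d\iota\ge\Phi(\theta)-Hc-d\iota\ge\Phi(\theta)-\varepsilon/3 .
$$

**Step 3: a target family.** Let $(g^*,p^*)$ be any DSIC and IR auction, with utilities $u_i^*$ and revenue $R^*$. Define $w_{i,z}(a)$ as the average of $u_i^*(a,b_{-i})$ over $b_{-i}\in z$. These are utility functions vanishing at $0$.

Fix $v$ and write $b=b(v)$. Obtain $b^i$ from $b$ by redrawing $b_{-i}$ uniformly within its cell. The law of each coordinate changes only on the two end cells of an interval of length $s$. So the laws of $b$ and $b^i$ are within total variation $2d/(Ms)$.

For each bid of the others, $g_i^*$ is the gradient of $u_i^*$ at almost every own bid. Thus $x_i^w(v)=\mathbf E[g_i^*(b^i)]$. Comparing with the feasible allocation $\mathbf E[g^*(b)]$ gives $y\cdot x^w(v)\le1+2\iota$. Therefore
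$$
d\,(O(w)-1)\le2d\iota+\varepsilon/20 .
$$

For the payments, we have
$$
U_i^w(v)\le\mathbf E[u_i^*(b^i)]+2sm,\qquad v_i\cdot g_i^*(b^i)\ge b_i\cdot g_i^*(b^i)-sm .
$$
So $p_i^w(v)\ge\mathbf E[p_i^*(b^i)]-3sm$. Each $p_i^*$ lies in $[0,m]$. Summing over bidders and averaging over $v$,
$$
\mathbf E_F\Big[\sum_ip_i^w\Big]\ge R^*-d\operatorname{TV}(F,F_s)-3sd-2\iota .
$$
By admissibility, $J(w)\ge R^*-\varepsilon/5$.

**Step 4: conclusion.** The last term in Theorem 3.5 is at most $2\varepsilon/15$. Taking the supremum over target auctions gives the first inequality of (13), for the prior $F$ and with $\varepsilon'=\varepsilon$. Step 2 gives the second. Together they prove the theorem. ∎

### A.8 Proof of Theorem 4.1

We first find a polynomial $L\ge1$ such that $\mathrm{OPT}-\Phi\le L$ on $\Theta$, and such that the second derivative of $\Phi$ in any direction $\vartheta$ with zero sum in each menu is at most $L\|\vartheta\|_\infty^2$ in absolute value. If $\|\vartheta\|_\infty=1$, the corresponding price direction has $\|D\|_\infty\le B$, by Lemma 3.1(a).

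For one bidder, $\|P_\theta\|_\infty\le m+B$, so $\mathrm{OPT}-\Phi\le2m+B$. The second derivative of $\mathbf E_\pi P$ along $D$ is
$$
-\frac2\tau\operatorname{Var}_\pi D+\frac1{\tau^2}\mathbf E_\pi\big[(P-\mathbf E_\pi P)(D-\mathbf E_\pi D)^2\big].
$$
Its absolute value is at most $2B^2/\tau+2(m+B)B^2/\tau^2$.

For several bidders, $O(u^\tau)\le d+1$, so $\mathrm{OPT}-\Phi\le2d^2$. The first two derivatives of $u^\tau$ along $D$ are bounded by $B$ and $B^2/\tau$. The second derivative of $\Phi$ is therefore bounded by $HB^2/\tau+d(2dB/s)^2/\rho$.

In both cases, a polynomial $L$ exists. Now use (13). Set $\eta=t\varepsilon'/(24L)$, and allow gradient errors up to $t\varepsilon'/24$ in $\ell_1$. The vector $\sigma$ maximizes the inner product with the computed gradient over $\Theta$. Since $\|\sigma-\theta\|_\infty\le2$, the next iterate $\theta^+$ satisfies
$$
\Phi(\theta^+)-\Phi(\theta)\ \ge\ \eta\Big(\operatorname{gap}(\theta)-\frac{t\varepsilon'}{12}\Big)-2L\eta^2\ =\ \eta\operatorname{gap}(\theta)-\frac{\eta t\varepsilon'}6 .
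$$
Let $E=\mathrm{OPT}-\varepsilon'/2-\Phi(\theta)$. By (13), each step gives $E^+\le(1-\eta t)E$. After
$$
T=\Big\lceil\frac1{\eta t}\ln\frac{6L}{\varepsilon'}\Big\rceil
$$
steps, we have $E\le\varepsilon'/6$. The second inequality of (13) then gives $\operatorname{rev}\ge\mathrm{OPT}-\varepsilon'$. For one bidder, we pass from $F^\gamma$ to $F$ as in Appendix A.6.

A projected gradient step of size $1/L$ maximizes
$$
\nabla\Phi(\theta)\cdot(\theta'-\theta)-\tfrac L2\|\theta'-\theta\|_2^2
$$
over $\theta'\in\Theta$, and it gains at least this maximum. Comparing with $\theta'=\theta+\eta'(\sigma-\theta)$ shows that the gain is at least $\eta'\operatorname{gap}(\theta)-2LW\eta'^2$. Take $\eta'=\eta/W$ and repeat the argument. ∎

### A.9 Proof of Corollary 4.2

Let $\gamma=\varepsilon/2$, and let $\mu$ be the measure defined by (12). We train on $\Phi=J(u^\tau)$, where
$$
J(w)=\int(w-w(0))\,d\mu .
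$$
Then $J(u)$ is the revenue under $F^\gamma$ after prices are shifted to make the cheapest option free. This shifted menu is the one we deploy.

The functional $J$ is linear and $H$-Lipschitz with $H=2+2/\gamma$. Take $\lambda=\varepsilon/(12H)$ and $N=\lceil48H/(\lambda\varepsilon)\rceil$. Note that $N$ does not depend on $m$. Theorem 3.5 and (9) give (13) with $\varepsilon'=\varepsilon m/2$.

The argument of Appendix A.8 applies with $L=m+HB^2/\tau$, so polynomially many steps suffice. Passing from $F^\gamma$ to $F$ loses at most a further $\varepsilon m/2$.

It remains to bound the cost of a step. Algorithm 1 preserves invariance under permutations of the items. Weights and prices therefore depend only on the histogram of the coordinates of $\alpha$, and there are at most $(m+1)^N$ histograms. The layer (3) reduces to a linear system of this size.

For a type $v$, the sum of $e^{\alpha\cdot v/\tau}$ over all $\alpha$ with a given histogram is a coefficient of the polynomial
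$$
\prod_{k=1}^m\ \sum_{j=0}^Nz_j\,e^{j\delta v_k/\tau}.
$$
All its coefficients can be computed in $(m+1)^{O(N)}$ operations, which gives the softmax probability of each histogram. By (12) and symmetry, the gradient needs these probabilities only at $0$, at the listed types, and at the listed types divided by $1+\gamma$. ∎
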